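# A short proof of the Yin–Zhang convergence theorem for mathematical programs with complementarity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Yin and Zhang smoothed a mathematical program with complementarity constraints (MPCC) with $C^2$ data by the aggregation function. They showed that, as the smoothing parameter tends to zero, a limit of points satisfying the second-order necessary conditions is B-stationary if the linear independence constraint qualification (LICQ) and upper level strict complementarity (ULSC) hold at the limit. We prove this theorem by counting the negative eigenvalues of one matrix. The proof needs no test directions, no generalized gradients and no estimates of rates of convergence. The same count proves the corresponding theorem, again under LICQ and ULSC, for vertical complementarity constraints.

**Keywords** MPCC · Aggregation function · LICQ · ULSC condition · B-stationary point · Law of inertia

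## 1 Introduction

This paper concerns the mathematical program with complementarity constraints (MPCC)

$$
\begin{array}{ll}
\text{minimize} & f(z)\\
\text{subject to} & G_1(z)\ge 0,\quad G_2(z)\ge 0,\quad G_1(z)^TG_2(z)=0,\\
& g(z)\le 0,\quad h(z)=0,
\end{array}\tag{1}
$$

in which $f:\mathbb R^n\to\mathbb R$, $G_1,G_2:\mathbb R^n\to\mathbb R^m$, $g:\mathbb R^n\to\mathbb R^p$ and $h:\mathbb R^n\to\mathbb R^q$ are of class $C^2$. For background and for the various notions of stationarity, see Luo et al. (1996) and Scheel and Scholtes (2000).

A common way to treat (1) is to solve a sequence of ordinary nonlinear programs that approximate it. Fukushima and Pang (1999) studied such a sequence built from the perturbed Fischer–Burmeister function. They proved that limits of second-order points are B-stationary under LICQ and an asymptotic weak nondegeneracy condition. Scholtes (2001) obtained this conclusion for a regularization scheme under LICQ and ULSC. Related results for penalty methods were given by Hu and Ralph (2004) and Lin and Ohtsuka (2025).

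Yin and Zhang (2006) replaced $\min\{G_{1i},G_{2i}\}$ by the aggregation function

$$
\Phi_i(t,z)=-t\ln\big(e^{-G_{1i}(z)/t}+e^{-G_{2i}(z)/t}\big),\qquad t>0,\tag{2}
$$

which leads to the problems $(\mathbf P_t)$:

$$
\begin{array}{ll}
\text{minimize} & f(z)\\
\text{subject to} & \Phi_i(t,z)=0,\quad i=1,\dots,m,\\
& g(z)\le 0,\quad h(z)=0.
\end{array}\tag{3}
$$

Their main theorem states that a limit of second-order points of $(\mathbf P_t)$, as $t\to0$, is B-stationary if LICQ and ULSC hold there. For other work with this smoothing function see Birbil et al. (2004), Li et al. (2012) and Zhang et al. (2012, 2013).

The difficulty in such theorems is to exclude negative multipliers for a pair with $G_{1i}=G_{2i}=0$ at the limit. The proofs known to us follow Fukushima and Pang (1999). One constructs a direction in the tangent space of each approximating problem and shows that these directions stay bounded. One then estimates the Hessian of the Lagrangian along them and shows that it tends to $-\infty$. Yin and Zhang prepare for this argument with a lemma on active sets, a theorem on convergence to Clarke's generalized gradient and a lemma on LICQ for $(\mathbf P_t)$.

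We replace all of this by a count. Let $J$ be the Jacobian of the $N$ relevant constraints of $(\mathbf P_t)$, let $L$ be the Lagrangian, and consider

$$
t\,\nabla_z^2L-J^TJ .
$$

Because of the factor $t$, this matrix converges along a subsequence. It is positive semidefinite on $\ker J$, so its limit has at most $N$ negative eigenvalues. Under LICQ, the term $-J^TJ$ already accounts for $N$ of them, and a pair of negative multipliers would add one more.

The ingredients have precedents. Adding a multiple of $J^TJ$ to a quadratic form is the device of Finsler (1937) and Debreu (1952); here we subtract it. Testing definiteness on a subspace by an inertia count is classical, see Chabrillac and Crouzeix (1984). The closest work in spirit is that of Lämmel and Shikhman (2025). For nondegenerate stationary points of the Scholtes regularization and of the smoothing $G_{1i}G_{2i}=t$, they relate pairs of negative multipliers at the limit to negative eigenvalues of the Hessian restricted to the tangent space. Our contribution is the short argument through the unrestricted matrix above, which we have not seen elsewhere. We were unable to consult the proofs in Li et al. (2012) and Zhang et al. (2012, 2013), and we claim no priority for the convergence statements themselves.

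Section 2 contains the definitions and two elementary lemmas. The theorem is proved in section 3, and section 4 treats vertical complementarity constraints.

Notation: gradients are column vectors, and $|S|$ is the cardinality of a set $S$. For a real symmetric matrix $M$, $n_-(M)$ is the number of negative eigenvalues, counted with multiplicity. Equivalently, it is the largest dimension of a subspace on which $M$ is negative definite.

## 2 Preliminaries

For a feasible point $\bar z$ of (1), put

$$
\begin{aligned}
\bar\alpha&=\{i\mid G_{1i}(\bar z)=0<G_{2i}(\bar z)\}, &\qquad \bar\beta&=\{i\mid G_{1i}(\bar z)=0=G_{2i}(\bar z)\},\\
\bar\gamma&=\{i\mid G_{1i}(\bar z)>0=G_{2i}(\bar z)\}, & \bar{\mathcal I}&=\{r\mid g_r(\bar z)=0\}.
\end{aligned}
$$

The point $\bar z$ is *B-stationary* if $\nabla f(\bar z)^Td\ge0$ whenever

$$
\begin{aligned}
&\min\{\nabla G_{ji}(\bar z)^Td\mid j:\ G_{ji}(\bar z)=0\}=0,\quad i=1,\dots,m,\\
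&\nabla g_r(\bar z)^Td\le0,\quad r\in\bar{\mathcal I},\qquad \nabla h_l(\bar z)^Td=0,\quad l=1,\dots,q.
\end{aligned}\tag{4}
$$

*LICQ* holds at $\bar z$ if the gradients at $\bar z$ of the functions $G_{1i}$ $(i\in\bar\alpha\cup\bar\beta)$, $G_{2i}$ $(i\in\bar\beta\cup\bar\gamma)$, $g_r$ $(r\in\bar{\mathcal I})$ and $h_l$ $(l=1,\dots,q)$ are linearly independent. In that case at most one set of multipliers satisfies

$$
\nabla f(\bar z)=\sum_{i\in\bar\alpha\cup\bar\beta}u_i\nabla G_{1i}(\bar z)+\sum_{i\in\bar\beta\cup\bar\gamma}w_i\nabla G_{2i}(\bar z)-\sum_{r\in\bar{\mathcal I}}\lambda_r\nabla g_r(\bar z)-\sum_{l=1}^q\mu_l\nabla h_l(\bar z).\tag{5}
$$

The *ULSC condition* requires of these multipliers that $u_iw_i\ne0$ for all $i\in\bar\beta$.

The derivatives of (2) are well known and are expressed through the weights

$$
\eta_{ji}(t,z)=\frac{e^{-G_{ji}(z)/t}}{e^{-G_{1i}(z)/t}+e^{-G_{2i}(z)/t}},\qquad j=1,2.\tag{6}
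$$

**Lemma 2.1** *For $t>0$,*

$$
\nabla_z\Phi_i=\eta_{1i}\nabla G_{1i}+\eta_{2i}\nabla G_{2i},\tag{7}
$$

$$
\nabla_z^2\Phi_i=\eta_{1i}\nabla^2G_{1i}+\eta_{2i}\nabla^2G_{2i}-\frac{\eta_{1i}\eta_{2i}}{t}(\nabla G_{1i}-\nabla G_{2i})(\nabla G_{1i}-\nabla G_{2i})^T.\tag{8}
$$

*Proof* The chain rule gives (7). Since $\eta_{1i}=1-\eta_{2i}=(1+e^{(G_{1i}-G_{2i})/t})^{-1}$, we have $\nabla_z\eta_{1i}=-\nabla_z\eta_{2i}=-t^{-1}\eta_{1i}\eta_{2i}(\nabla G_{1i}-\nabla G_{2i})$. Differentiating (7) now gives (8). □

**Lemma 2.2** (i) *Let symmetric matrices $M_k$ converge to $M$. If each $M_k$ is positive semidefinite on some subspace of codimension at most $N$, then $n_-(M)\le N$.*

(ii) *If $v_1,\dots,v_s\in\mathbb R^n$ are linearly independent and $\sigma_1,\dots,\sigma_s\in\mathbb R$, then $n_-\big(\sum_j\sigma_jv_jv_j^T\big)=|\{j\mid\sigma_j<0\}|$.*

*Proof* (i) If $M$ is negative definite on a subspace $V$, then so is $M_k$ for large $k$. Hence $V$ meets a subspace of codimension at most $N$ only in $0$, and $\dim V\le N$.

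(ii) This is Sylvester's law of inertia. Extend the linear forms $x_j=v_j^Td$ to a coordinate system on $\mathbb R^n$; the quadratic form becomes $\sum_j\sigma_jx_j^2$. □

## 3 Global convergence of the smoothing method

The Lagrangian of $(\mathbf P_t)$ is

$$
L_t(z,\nu,\lambda,\mu)=f(z)-\sum_{i=1}^m\nu_i\Phi_i(t,z)+\lambda^Tg(z)+\mu^Th(z).\tag{9}
$$

A vector $(z,\nu,\lambda,\mu)$ satisfies the *second-order necessary conditions* for $(\mathbf P_t)$ if $z$ is feasible for $(\mathbf P_t)$ and

$$
\nabla_zL_t(z,\nu,\lambda,\mu)=0,\qquad\lambda\ge0,\qquad\lambda^Tg(z)=0,\tag{10}
$$

$$
d^T\nabla_z^2L_t(z,\nu,\lambda,\mu)\,d\ge0\quad\text{for all }d\in\mathcal T_t(z).\tag{11}
$$

Here $\mathcal T_t(z)$ consists of the vectors orthogonal to every $\nabla_z\Phi_i(t,z)$, every $\nabla h_l(z)$, and every $\nabla g_r(z)$ with $g_r(z)=0$.

The following is Theorem 3.1 of Yin and Zhang (2006).

**Theorem 3.1** *Let $t^k>0$ and $t^k\to0$. For each $k$ let $(z^k,\nu^k,\lambda^k,\mu^k)$ satisfy the second-order necessary conditions for $(\mathbf P_{t^k})$, and let these vectors converge to $(\bar z,\bar\nu,\bar\lambda,\bar\mu)$. Then $\bar z$ is feasible for (1). If LICQ and ULSC hold at $\bar z$, then $\bar z$ is B-stationary.*

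*Proof* *Step 1: the limit of the constraints.* The equation $\Phi_i(t^k,z^k)=0$ says that the denominator in (6) equals 1. So the weights $\eta_{ji}^k=\eta_{ji}(t^k,z^k)\in(0,1)$ satisfy

$$
G_{ji}(z^k)=-t^k\ln\eta^k_{ji},\qquad \eta_{1i}^k+\eta_{2i}^k=1.
$$

Pass to a subsequence on which $\eta^k_{ji}\to\bar\eta_{ji}$ for all $i,j$. Then $G_{ji}(\bar z)\ge0$, with equality whenever $\bar\eta_{ji}>0$. As $\bar\eta_{1i}+\bar\eta_{2i}=1$, $g(\bar z)\le0$ and $h(\bar z)=0$, the point $\bar z$ is feasible. Moreover $\bar\eta_{2i}=0$ for $i\in\bar\alpha$, and $\bar\eta_{1i}=0$ for $i\in\bar\gamma$. Put

$$
a_i=\bar\eta_{1i}\nabla G_{1i}(\bar z)+\bar\eta_{2i}\nabla G_{2i}(\bar z),\qquad c_i=\nabla G_{1i}(\bar z)-\nabla G_{2i}(\bar z).
$$

Let $J_k$ be the matrix whose $N=m+|\bar{\mathcal I}|+q$ rows are the transposed gradients at $z^k$ of all $\Phi_i(t^k,\cdot)$, the $g_r$ with $r\in\bar{\mathcal I}$, and all $h_l$. By (7), $J_k$ converges to the matrix $J$ with rows $a_i^T$, $\nabla g_r(\bar z)^T$, $\nabla h_l(\bar z)^T$.

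For $i\in\bar\alpha$ we have $a_i=\nabla G_{1i}(\bar z)$, and for $i\in\bar\gamma$ we have $a_i=\nabla G_{2i}(\bar z)$. For $i\in\bar\beta$, the pair $(a_i,c_i)$ arises from $(\nabla G_{1i}(\bar z),\nabla G_{2i}(\bar z))$ by a transformation of determinant $-\bar\eta_{1i}-\bar\eta_{2i}=-1$. Hence, by LICQ,

$$
\text{the rows of }J\text{ and the }c_i^T\ (i\in\bar\beta)\text{ are linearly independent.}\tag{12}
$$

*Step 2: the count.* By (8) and (9), $\nabla_z^2L_{t^k}(z^k,\nu^k,\lambda^k,\mu^k)$ is bounded apart from the rank-one terms that carry the factor $1/t^k$. Since $\bar\eta_{1i}\bar\eta_{2i}=0$ for $i\notin\bar\beta$,

$$
M_k:=t^k\,\nabla_z^2L_{t^k}(z^k,\nu^k,\lambda^k,\mu^k)-J_k^TJ_k\ \longrightarrow\ M:=\sum_{i\in\bar\beta}\bar\nu_i\bar\eta_{1i}\bar\eta_{2i}\,c_ic_i^T-J^TJ.\tag{13}
$$

For large $k$ we have $g_r(z^k)<0$ for all $r\notin\bar{\mathcal I}$, so $\ker J_k\subseteq\mathcal T_{t^k}(z^k)$. By (11), $M_k$ is then positive semidefinite on $\ker J_k$, which has codimension at most $N$. Now $J^TJ$ is the sum of $vv^T$ over the $N$ rows $v^T$ of $J$. Thus (12) and the two parts of Lemma 2.2 give

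$$
N\ \ge\ n_-(M)\ =\ N+|\{i\in\bar\beta\mid\bar\nu_i\bar\eta_{1i}\bar\eta_{2i}<0\}|,
$$

that is,

$$
\bar\nu_i\bar\eta_{1i}\bar\eta_{2i}\ge0\quad\text{for all }i\in\bar\beta.\tag{14}
$$

*Step 3: B-stationarity.* Letting $k\to\infty$ in (10) gives $\bar\lambda\ge0$, $\bar\lambda_r=0$ for $r\notin\bar{\mathcal I}$, and

$$
\nabla f(\bar z)=\sum_{i=1}^m\bar\nu_ia_i-\sum_{r\in\bar{\mathcal I}}\bar\lambda_r\nabla g_r(\bar z)-\sum_{l=1}^q\bar\mu_l\nabla h_l(\bar z).\tag{15}
$$

This is (5) with $u_i=\bar\nu_i\bar\eta_{1i}$ and $w_i=\bar\nu_i\bar\eta_{2i}$. For $i\in\bar\beta$, ULSC therefore gives $\bar\eta_{1i}\bar\eta_{2i}>0$, and (14) gives $\bar\nu_i\ge0$. If $d$ satisfies (4), then $a_i^Td=0$ for $i\notin\bar\beta$ and $a_i^Td\ge0$ for $i\in\bar\beta$. Hence $\nabla f(\bar z)^Td\ge0$ by (15). □

ULSC was used only in Step 3, and convergence of the multipliers was not used in Step 1. This yields the next result, which contains Corollary 3.1 of Yin and Zhang (2006).

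**Corollary 3.1** *Let $t^k>0$, $t^k\to0$, and let $(z^k,\nu^k,\lambda^k,\mu^k)$ satisfy the second-order necessary conditions for $(\mathbf P_{t^k})$. Suppose that $z^k\to\bar z$ along a subsequence $K$. Then $\bar z$ is feasible for (1). If LICQ holds at $\bar z$, then:*

(i) *$\bar z$ is M-stationary. That is, (5) holds with $\lambda\ge0$, and for each $i\in\bar\beta$ either $u_iw_i=0$ or $u_i,w_i>0$.*

(ii) *$\bar z$ is B-stationary if ULSC holds at $\bar z$, or if $\liminf_{k\in K}\eta_{1i}(t^k,z^k)\,\eta_{2i}(t^k,z^k)>0$ for every $i\in\bar\beta$.*

*Proof* Carry out Step 1 within $K$. For large $k$, (10) gives $\lambda_r^k=0$ for $r\notin\bar{\mathcal I}$ and $\nabla f(z^k)=J_k^Ty^k$, where $y^k=(\nu^k,-\lambda^k_{\bar{\mathcal I}},-\mu^k)$. By (12), $J$ has full row rank, so $y^k=(J_kJ_k^T)^{-1}J_k\nabla f(z^k)$ converges along the chosen subsequence. Hence (14) and (15) hold.

If $i\in\bar\beta$ and $u_iw_i=\bar\nu_i^2\bar\eta_{1i}\bar\eta_{2i}\neq0$, then $\bar\nu_i>0$ by (14), so $u_i,w_i>0$. This proves (i). Either hypothesis in (ii) gives $\bar\eta_{1i}\bar\eta_{2i}>0$ for $i\in\bar\beta$, and Step 3 applies. □

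A small example shows the count at work. Let $f(z)=-z_1-z_2$, $G_1(z)=z_1$ and $G_2(z)=z_2$, with no other constraints. Then $z=(t\ln2,t\ln2)$ and $\nu=-2$ satisfy (10). These points tend to the origin, where LICQ and ULSC hold but B-stationarity fails. Here $N=1$, while

$$
M=-\tfrac12cc^T-aa^T,\qquad a=(\tfrac12,\tfrac12)^T,\quad c=(1,-1)^T,
$$

has two negative eigenvalues. Accordingly, (11) is violated.

The example also settles a sign. Formula (25) of Yin and Zhang (2006) prints the term in $\nu$ with a plus sign, whereas their KKT system (23) and their computation (40) use the minus sign of (9) above. The minus sign is the intended one: with the plus sign in the Hessian, the points of the example would pass the second-order test.

The count also avoids a delicate point in the test direction argument. For $i\in\bar\alpha$, the direction in formula (39) of Yin and Zhang (2006) is made orthogonal to $\nabla G_{1i}(z^k)$, whereas tangency requires orthogonality to $\nabla_z\Phi_i(t^k,z^k)$. Their formula (43) also omits the rank-one term of (8) for these indices. Both points can be repaired by further estimates, but neither arises in the proof above.

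## 4 Further remarks

Yin and Zhang (2006) indicate, without proof, that their method extends to the problem

$$
\begin{array}{ll}
\text{minimize} & f(z)\\
\text{subject to} & \min\{G_{1i}(z),\dots,G_{si}(z)\}=0,\quad i=1,\dots,m,\\
& g(z)\le0,\quad h(z)=0,
\end{array}\tag{16}
$$

with $C^2$ data, by taking $\Phi_i(t,z)=-t\ln\sum_{j=1}^se^{-G_{ji}(z)/t}$ in $(\mathbf P_t)$. The count covers this case as well.

At a feasible point $\bar z$ let $B_i=\{j\mid G_{ji}(\bar z)=0\}$. B-stationarity is again defined by (4). LICQ means that the gradients at $\bar z$ of the $G_{ji}$ $(j\in B_i,\ i=1,\dots,m)$, the $g_r$ $(r\in\bar{\mathcal I})$ and the $h_l$ are linearly independent. ULSC means that, in the analogue of (5), the multiplier of $\nabla G_{ji}(\bar z)$ is nonzero whenever $j\in B_i$ and $|B_i|\ge2$.

**Theorem 4.1** *With these definitions, Theorem 3.1 holds for problem (16).*

*Proof* Let $\eta_{ji}=e^{-G_{ji}/t}\big/\sum_{j'}e^{-G_{j'i}/t}$. Then $\nabla_z\Phi_i=\sum_j\eta_{ji}\nabla G_{ji}$ and $\nabla_z\eta_{ji}=-t^{-1}\eta_{ji}(\nabla G_{ji}-\nabla_z\Phi_i)$, so

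$$
\nabla_z^2\Phi_i=\sum_j\eta_{ji}\nabla^2G_{ji}-\frac1t\sum_j\eta_{ji}(\nabla G_{ji}-\nabla_z\Phi_i)(\nabla G_{ji}-\nabla_z\Phi_i)^T.
$$

As in Step 1, the weights converge along a subsequence, $\bar z$ is feasible, and $\bar\eta_{ji}=0$ for $j\notin B_i$. Equation (15) holds with $a_i=\sum_{j\in B_i}\bar\eta_{ji}\nabla G_{ji}(\bar z)$. So the multiplier of $\nabla G_{ji}(\bar z)$ is $\bar\nu_i\bar\eta_{ji}$, and ULSC gives $\bar\eta_{ji}>0$ whenever $j\in B_i$ and $|B_i|\ge2$.

Define $J_k$ and $M_k$ as before. As in Step 2, $M_k$ converges to a matrix $M$ with $n_-(M)\le N$. Writing $x_{ji}=\nabla G_{ji}(\bar z)^Td$ and $\bar x_i=\sum_{j\in B_i}\bar\eta_{ji}x_{ji}$, we have

$$
d^TMd=\sum_{i=1}^m\Big[\bar\nu_i\sum_{j\in B_i}\bar\eta_{ji}(x_{ji}-\bar x_i)^2-\bar x_i^2\Big]-\sum_{r\in\bar{\mathcal I}}\big(\nabla g_r(\bar z)^Td\big)^2-\sum_{l=1}^q\big(\nabla h_l(\bar z)^Td\big)^2 .
$$

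By LICQ, these $N$ summands are quadratic forms in disjoint groups of coordinates of one linear coordinate system, so their numbers of negative eigenvalues add. Each summand has at least one; for the $i$th bracket, take $x_{ji}=1$ for all $j\in B_i$. If $|B_i|\ge2$ and $\bar\nu_i<0$, the $i$th bracket is negative definite in $|B_i|$ variables, and then $n_-(M)\ge N+1$, which is impossible. Hence $\bar\nu_i\ge0$ whenever $|B_i|\ge2$.

Finally, if $d$ satisfies (4), then $a_i^Td\ge0$ for all $i$, with equality when $|B_i|=1$. So (15) gives $\nabla f(\bar z)^Td\ge0$. □
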